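# The Cost of One Missing Concept Sequence in Neuro-Symbolic Learning with Clustered Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Li (2025) study neuro-symbolic (NeSy) tasks whose inputs are already grouped into one cluster per concept. When the derived constraint satisfaction problem (DCSP) has a unique solution, they show that $\kappa^{-1}\ln(|\mathcal B|/\epsilon)$ samples give concept error $\epsilon$. Here $\mathcal B$ is the set of concept sequences that occur, each with probability at least $\kappa$. We study how far this bound can be improved in their setting, for $L$ concepts and sequences of length $m$.

For every fixed $m\ge2$, no learner can improve the term $\ln(|\mathcal B|/\epsilon)$ by more than an additive constant in the worst case, even if $\mathcal B$ omits only one of the $L^m$ sequences. If $\mathcal B$ omits none, then $|\mathcal B|$ can be replaced by $O(L\log L)$, whatever the value of $m$. For $m\ge2$, this is the exact order needed for the sampled DCSP to have a unique solution. Consequently, for fixed $m\ge2$, uniform sampling and $L\to\infty$, removing one sequence multiplies the worst-case sample complexity of exact concept recovery by $m$.

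## 1. Introduction

A hybrid neuro-symbolic system, such as DeepProbLog (Manhaeve et al., 2018) or abductive learning (Dai et al., 2019), passes the output of a classifier to a knowledge base. Training data reveal the final answer for a sequence of inputs and hide the concepts behind it.

He and Li (2025) analyze this problem when the inputs are clustered, so that only the names of the clusters remain to be learned. Each example constrains these names, and the constraints form the DCSP. If its solution is unique, empirical risk minimization (ERM) succeeds once every sequence in $\mathcal B$ has been sampled. A coupon-collector argument then gives the sample size $\kappa^{-1}\ln(|\mathcal B|/\epsilon)$.

Collecting every sequence looks wasteful, since there can be $L^m$ constraints on only $L$ unknowns. *Does a learner ever have to wait for all of them?*

Consider symbols printed on two dials. For two symbols from one dial, the knowledge base returns their offset. For a symbol from the first dial followed by one from the second, it returns a constant, except that the pair $(0,0)$ is invalid. The offsets determine each dial up to a rotation. If $(0,0)$ occurs in the data with its own label, a single occurrence fixes both rotations. If it never occurs, the task is still learnable, but the learner has to find the one pair that is absent.

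We show that this is the worst case, and that no task with full support behaves in this way.

**Theorem 1.1 (Informal).** *Consider tasks with clustered inputs and a unique DCSP solution, and let $p=(1-\kappa)^N$ for sample size $N$.*

- *For $m\ge2$ and $L\ge2m$, the worst-case risk of the best learner is $\min\{1,|\mathcal B|p\}$, up to a factor depending only on $m$, already when a single sequence is missing.*
- *Under full support, for $m\ge2$ and $L\ge3$, the worst-case probability that the sampled DCSP has a second solution is $\min\{1,pL\log L\}$, up to absolute constants.*
- *Under full support and uniform sampling, the best learner needs $(1+o(1))\kappa^{-1}\ln L$ samples in the worst case as $L\to\infty$. This holds for exact recovery at every fixed $m$, and for small constant risk when $m$ may grow with $L$.*

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results and extends the upper bound to ensembles and to randomly missing sequences. Sections 5 and 6 describe the remaining gaps and conclude. Appendix A contains the proofs.

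## 2. Related Works

The closest result is Theorem 4.10 of He and Li (2025), which comes without a sample lower bound for learnable tasks. Wang et al. (2023) give upper bounds for general hypothesis classes under unambiguity conditions on the knowledge base. Their bounds depend on the Natarajan dimension and assume independent inputs.

Marconato et al. (2023) describe reasoning shortcuts as concept maps that preserve the labels on the support of the data. Takemura et al. (2026) study such maps through constraint satisfaction. They note that uniqueness excludes transpositions, and they bound the number of concept-label queries needed to remove shortcuts. Xu (2026) studies the symmetry groups of solution sets. These works ask which solutions survive given constraints. We ask how many random constraints remove the wrong ones. We know of no earlier matching bounds for this question.

Several tools are borrowed. The upper bound uses the entropy inequalities of Shearer (Chung et al., 1986) and Han (1978). Its view of the label table as a codeword with erasures is in the spirit of the area theorem in coding theory (see Kudekar et al., 2017). Hiding a target as an unseen point is a standard device in lower bounds for proper learning (see Bousquet et al., 2020). Our adders are modular versions of the parity gadgets of Cai et al. (1992).

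## 3. Preliminaries

### 3.1. Problem Setup

Let $\mathcal Z$ be a set of $L\ge2$ concepts. The knowledge base is a function $\sigma:\mathcal Z^m\to\mathcal Y$, and we call $m$ its arity. Maps on $\mathcal Z$ act on sequences entry by entry.

The restricted hypothesis space $\mathcal F^*$ of He and Li consists of the bijective labelings of the $L$ input clusters. We index the clusters by $\mathcal Z$, so the labeling function $g$ is an unknown permutation. In the lower bounds, each cluster is a single input.

An example is generated by drawing $\boldsymbol z\sim P$ and revealing $\boldsymbol x=g^{-1}(\boldsymbol z)$ and $y=\sigma(\boldsymbol z)$. The distribution $P$ has support $\mathcal B$, and $P(\boldsymbol z)\ge\kappa$ on $\mathcal B$. *Full support* means $\mathcal B=\mathcal Z^m$. For $N$ independent examples, let $S_N$ be the set of sampled concept sequences, and put

$$p=(1-\kappa)^N,\qquad \tau=\ln(1/p).$$

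Thus $\tau=(1+O(\kappa))\kappa N$ measures the sample size in units of $1/\kappa$.

### 3.2. Solutions and Learners

**Definition 3.1.** For $S\subseteq\mathcal Z^m$, let

$$\mathrm{Sol}(S)=\{h:\mathcal Z\to\mathcal Z\mid \sigma(h(\boldsymbol z))=\sigma(\boldsymbol z)\text{ for all }\boldsymbol z\in S\},$$

and let $\mathrm{Sol}^*(S)$ be the set of bijections in $\mathrm{Sol}(S)$.

The DCSP of He and Li does not require its variables to take distinct values. Its solutions on the sample are therefore the maps $h\circ g$ with $h\in\mathrm{Sol}(S_N)$. The empirical minimizers in $\mathcal F^*$ are those with $h\in\mathrm{Sol}^*(S_N)$. Our upper bounds for learnable tasks assume only $\mathrm{Sol}^*(\mathcal B)=\{\mathrm{id}\}$. All our hard tasks satisfy the stronger condition $\mathrm{Sol}(\mathcal B)=\{\mathrm{id}\}$.

A learner may be randomized, may know $\sigma$ and $P$, and may output any map $f:\mathcal Z\to\mathcal Z$.

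**Definition 3.2.** The concept risk and the minimax risk are

$$R_{0/1}(f)=\frac1L\,|\{x:f(x)\ne g(x)\}|,\qquad M_N=\inf_{\text{learner}}\ \max_g\ \mathbb E\,R_{0/1}(f).$$

The equal weighting of concepts is only a convenience. The upper bounds give $f=g$, and in the hard tasks a random entry of $\boldsymbol z$ takes each value with probability at least $(1-1/L)/L$.

The proof of He and Li shows that, if $\mathrm{Sol}^*(\mathcal B)=\{\mathrm{id}\}$, then ERM satisfies

$$\mathbb E\,R_{0/1}(f)\le\Pr[f\ne g]\le|\mathcal B|\,p. \tag{1}$$

## 4. Sample Complexity Analysis

### 4.1. One Missing Sequence

**Theorem 4.1.** *Let $m\ge2$, $L\ge2m$ and $q=\lfloor L/m\rfloor$. There are a knowledge base $\sigma$ and a sequence $\boldsymbol z^*$ such that $\mathcal B=\mathcal Z^m\setminus\{\boldsymbol z^*\}$ satisfies $\mathrm{Sol}(\mathcal B)=\{\mathrm{id}\}$, with the following property. For every $0<\kappa\le1/|\mathcal B|$, some $P$ with support $\mathcal B$ and minimum mass $\kappa$ has, for all $N$,*

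$$M_N\ge\frac{\min\{1,\lambda\}}{12}\quad\text{and}\quad M_N\ge1-\sqrt{\frac1q+\frac2{\lambda+2}},\qquad\text{where }\lambda=\frac{|\mathcal B|\,p}{2(2m)^m}.$$

*Proof Sketch.* Use $m$ dials and forbid one joint position. Every unsampled joint position is an equally likely candidate for the forbidden one, and two random candidates disagree on most dials. ∎

The proof is in Appendix A.2. For $\epsilon<1/12$, expected risk $\epsilon$ therefore requires

$$\tau\ge\ln(|\mathcal B|/\epsilon)-\ln\big(24(2m)^m\big).$$

So (1) has the right dependence on $\kappa$, $|\mathcal B|$ and $\epsilon$, including the leading constant in the sample size. For fixed $m$ and $L\to\infty$, the transition is also abrupt. The minimax risk tends to $1$ if $\tau-\ln|\mathcal B|\to-\infty$, and to $0$ if $\tau-\ln|\mathcal B|\to+\infty$.

### 4.2. Full Support

When no sequence is missing, the size of $\mathcal B$ drops out of the logarithm for every knowledge base.

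**Theorem 4.2.** *Assume full support, and let $G=\mathrm{Sol}^*(\mathcal Z^m)$, which is a group. For every arity and every $N$:*

- *(a)* $\Pr[\mathrm{Sol}^*(S_N)\ne G]\le p\log_2(L!/|G|)$.
- *(b) If $G=\{\mathrm{id}\}$, then* $\Pr[\mathrm{Sol}(S_N)\ne\{\mathrm{id}\}]\le pL(2\log_2L+5)$.

*Proof Sketch.* The label table of a randomly relabeled knowledge base has entropy $\log_2(L!/|G|)$. Erasing each entry with probability $p$ loses at most a fraction $p$ of that entropy. By symmetry, the loss is the expected value of $\log_2(|\mathrm{Sol}^*(S_N)|/|G|)$ under uniform sampling. For (b), we show that at most $L\log_2L+4L$ sequences are individually essential for keeping some two concepts apart. ∎

The proof is in Appendix A.3. For a learnable task, ERM thus returns $g$ with probability at least $1-\delta$ once

$$N\ge\frac1\kappa\ln\frac{L\log_2L}{\delta}.$$

Part (a) also covers unlearnable tasks: with the same sample size and confidence, the set of empirical minimizers has already reached its limit.

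The factor $L\log L$ in part (b) cannot be reduced.

**Theorem 4.3.** *For all $m\ge2$ and $L\ge3$, there is a task with $P$ uniform on $\mathcal Z^m$ and $\mathrm{Sol}(\mathcal Z^m)=\{\mathrm{id}\}$ such that, for all $N$,*

$$\Pr[\mathrm{Sol}(S_N)\ne\{\mathrm{id}\}]\ge\tfrac1{18}\min\{1,\ pL\log_2L\}.$$

The proof is in Appendix A.4. For $\delta<1/18$, the worst-case sample size at which the DCSP becomes unique with probability $1-\delta$ is therefore given by

$$\tau=\ln(L/\delta)+\ln\ln L+O(1),$$

with an absolute constant in the $O(1)$ term.

### 4.3. Lower Bounds for Arbitrary Learners

The extra solutions in Theorem 4.3 are not bijective, so a learner may discard them. The next result applies to all learners.

**Theorem 4.4.** *In each of the following cases, there is a task with $P$ uniform on $\mathcal Z^m$ and $\mathrm{Sol}(\mathcal Z^m)=\{\mathrm{id}\}$ that has the stated property.*

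- *(a) Let $m\ge1$ and $L\ge2$. For every learner and every $N$, some $g$ has $\Pr[f=g]\le4/(2+Lp)$.*
- *(b) Let $m\ge2$ and $0<\eta<1$, and let $L$ be large in terms of $m$ and $\eta$. Then $M_N\ge1-\eta$ whenever $\tau\le\frac m{m+1}\ln L-C$, where $C$ depends only on $m$ and $\eta$.*
- *(c) Let $0<\epsilon\le1/48$, $m=\lceil\log_2(L/\epsilon)\rceil$ and $L\ge4m+8$. Then $M_N>\epsilon$ whenever $\tau\le\ln(L/\epsilon)-\ln(m+2)-7$.*

*Proof Sketch.* For (a), each concept is named by one sequence. For (b) and (c), many groups of dials are each fixed by one rare sequence. A chain of adders makes most concepts depend on the sum of their rotations, so missing one rare sequence leaves most concepts undetermined. ∎

The proof is in Appendix A.5. Combining (1) with Theorems 4.1, 4.2 and 4.4(a) gives the cost of one missing sequence.

**Corollary 4.5.** *Fix $m\ge2$, let $P$ be uniform on $\mathcal B$, and let $L\to\infty$. Over tasks with a unique DCSP solution, the worst-case number of samples needed to recover $g$ with probability $2/3$ is*

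$$(1+o(1))\,L^m\ln L\quad\text{if }|\mathcal B|=L^m,\qquad(1+o(1))\,m\,L^m\ln L\quad\text{if }|\mathcal B|=L^m-1.$$

### 4.4. Examples

Table 1 collects the bounds.

**Table 1.** Worst-case value of $\tau\approx\kappa N$ for large $L$. Here $\epsilon\le1/48$ and $\delta<1/18$.

| Support | Arity | Goal | Necessary | Sufficient |
|---|---|---|---|---|
| One missing | fixed $m\ge2$ | risk $\epsilon$ | $\ln(L^m/\epsilon)-O_m(1)$ | $\ln(L^m/\epsilon)$, by (1) |
| Full | any $m\ge2$ | unique DCSP solution, confidence $1-\delta$ | $\ln(L\ln L/\delta)-O(1)$ | $\ln(L\ln L/\delta)+O(1)$ |
| Full | any $m$ | exact recovery, confidence $2/3$ | $\ln L-O(1)$ | $\ln(L\ln L)+O(1)$ |
| Full | worst case | constant risk $\epsilon$ | $\ln(L/\ln L)-O(1)$ | $\ln(L\ln L)+O(1)$ |

For the addition of two four-digit numbers, $L=10$ and $m=8$. With full support and $\epsilon=0.01$, bound (1) asks for $\tau\approx23.0$. Theorem 4.2(a) asks for $\tau\approx7.7$, and this value does not change with the number of digits. Both are worst-case guarantees, and addition itself may be much easier.

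### 4.5. Ensembles and Randomly Missing Sequences

He and Li propose combining unlearnable tasks into ensembles. The logarithmic term does not grow with the size of such an ensemble.

**Corollary 4.6.** *Consider finitely many tasks of arbitrary arities that share $\mathcal Z$ and $g$. Suppose each example reveals its task, and every pair of a task and a sequence of that task's arity has probability at least $\kappa$. Then Theorem 4.2 holds for the combined DCSP, with $G$ the group of bijections preserving all the tasks.*

The missing sequence in Theorem 4.1 is chosen adversarially. Many sequences can be removed at random without this effect.

**Corollary 4.7.** *Let $\mathrm{Sol}^*(\mathcal Z^m)=\{\mathrm{id}\}$ and $\kappa\le L^{-m}$. Remove each sequence independently with probability $\eta$, and sample from any distribution that gives every remaining sequence mass at least $\kappa$. Over the removals and the sample,*

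$$\Pr[\mathrm{Sol}(S_N)\ne\{\mathrm{id}\}]\le(\eta+p)\,L(2\log_2L+5).$$

Both corollaries are proved in Appendix A.6.

## 5. Limitation

The results assume exact clusters and noiseless labels, and they do not address running time. The hard tasks are constructed for the proofs, and some have large label spaces. We report no experiments.

Two gaps remain under full support. For arbitrary learners, the last two rows of Table 1 leave $O(\ln\ln L)$ between the bounds. For constant risk at a fixed arity $m\ge2$, we show only that the coefficient of $\kappa^{-1}\ln L$ lies between $m/(m+1)$ and $1$.

## 6. Conclusion

For clustered inputs and fixed arity $m\ge2$, the coupon-collector bound of He and Li is optimal in the worst case, and one absent sequence is enough to attain it. Under full support, its factor $|\mathcal B|$ falls to $O(L\log L)$ for all knowledge bases and ensembles. Showing invalid sequences with an explicit label can therefore reduce the sample size for exact recovery by a factor close to the arity.

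## Impact Statement

This work is theoretical. It may inform the design of neuro-symbolic datasets, and we foresee no specific harm from it.

## References

- Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.
- Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Chung, F., Graham, R., Frankl, P., and Shearer, J. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 1986.
- Dai, W.-Z., Xu, Q., Yu, Y., and Zhou, Z.-H. Bridging machine learning and logical reasoning by abductive learning. *NeurIPS*, 2019.
- Han, T. S. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 1978.
- He, H.-Y. and Li, M. A learnability analysis on neuro-symbolic learning. arXiv:2503.16797, 2025.
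- Kudekar, S., Kumar, S., Mondelli, M., Pfister, H., Şaşoğlu, E., and Urbanke, R. Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inf. Theory*, 2017.
- Manhaeve, R., Dumančić, S., Kimmig, A., Demeester, T., and De Raedt, L. DeepProbLog: Neural probabilistic logic programming. *NeurIPS*, 2018.
- Marconato, E., Teso, S., Vergari, A., and Passerini, A. Not all neuro-symbolic concepts are created equal: Analysis and mitigation of reasoning shortcuts. *NeurIPS*, 2023.
- Takemura, A., Inoue, K., and Nishino, M. Constraint-based analysis of reasoning shortcuts in neurosymbolic learning. arXiv:2604.23377, 2026.
- Wang, K., Tsamoura, E., and Roth, D. On learning latent models with multi-instance weak supervision. *NeurIPS*, 2023.
- Xu, X. Reasoning shortcuts and value symmetries: What symmetry permits, architecture realizes, and optimization selects. arXiv:2608.10420, 2026.

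# Appendix

## A. Proofs

### A.1. Auxiliary Lemmas

The first two lemmas are standard.

**Lemma A.1.** *Suppose each of $k$ outcomes has probability $\beta$ in each of $n$ independent draws. Let $U$ count those never drawn, and let $\mu=\mathbb EU=k(1-\beta)^n$. Then*

$$\Pr[U\ge1]\ge\frac\mu{\mu+1},\qquad\mathbb E\frac U{U+1}\ge\frac\mu{\mu+2}.$$

*Proof.* Two given outcomes are both missed with probability $(1-2\beta)^n\le(1-\beta)^{2n}$. Hence $\mathbb EU^2\le\mu^2+\mu$. By Cauchy–Schwarz, $\mu^2\le\Pr[U\ge1]\,\mathbb EU^2$ and $\mu^2\le\mathbb E\frac U{U+1}\cdot\mathbb E[U(U+1)]$. ∎

**Lemma A.2.** *Let $V$ take finitely many values, and let $V'$ be an independent draw from its posterior given the data. If $\Pr[V'\ne V]\ge\Delta$, then every estimator of $V$ errs with probability at least $1-\sqrt{1-\Delta}\ge\Delta/2$.*

*Proof.* If $\nu$ is the posterior, the success probability is at most

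$$\mathbb E\max_v\nu(v)\le\mathbb E\|\nu\|_2\le\big(\mathbb E\|\nu\|_2^2\big)^{1/2}=\Pr[V'=V]^{1/2}.\qquad∎$$

**Lemma A.3.** *Let $O$ be an abelian group of order $K\ge2$, let $\theta\in O$, and let $\phi$ be a homomorphism from $O$ onto a group of order $r$. In each of $n$ independent draws, every element of $O\setminus\{\theta\}$ appears with probability $\beta$, and $\theta$ never appears. Choose $\theta'$ uniformly among the undrawn elements of $O$. Then*

$$\Pr[\phi(\theta')\ne\phi(\theta)]\ge\Big(1-\frac1r\Big)\frac\mu{\mu+2},\qquad\mu=(K-1)(1-\beta)^n.$$

*Proof.* If $U$ counts the undrawn elements other than $\theta$, then $\Pr[\theta'\ne\theta]=\mathbb E[U/(U+1)]\ge\mu/(\mu+2)$. Given $\theta'\ne\theta$, symmetry makes $\theta'$ uniform on $O\setminus\{\theta\}$. A fraction $(K-K/r)/(K-1)\ge1-1/r$ of that set has a different image under $\phi$. ∎

In the lower bounds we draw $g$ from a prior. The maximum risk over $g$ is at least the average risk.

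### A.2. Proof of Theorem 4.1

**The task.** Split $\mathcal Z$ into $m$ dials of sizes $q_i\in\{q,q+1\}$, and identify dial $i$ with $\mathbb Z_{q_i}$. The group $\Gamma=\prod_i\mathbb Z_{q_i}$ acts on $\mathcal Z$ by rotating each dial.

Let $O$ be the set of sequences whose $i$-th entry lies on dial $i$ for every $i$. It is a $\Gamma$-orbit, which we identify with $\Gamma$. Let $\boldsymbol z^*$ be its zero. Set $\sigma(\boldsymbol z^*)=\star$, and label every other sequence by its $\Gamma$-orbit.

Give every sequence in $\mathcal B$ mass $\kappa$, and spread the remaining mass evenly over the $L$ constant sequences. These lie outside $O$, because $m\ge2$.

**Uniqueness.** Let $h\in\mathrm{Sol}(\mathcal B)$. If $a,b$ lie on the same dial, then $(a,b,\dots,b)\in\mathcal B$, and its image under $h$ lies in the same orbit. So $h$ rotates each dial, that is, $h\in\Gamma$.

If $h\ne\mathrm{id}$, then $\boldsymbol z=h^{-1}(\boldsymbol z^*)$ belongs to $\mathcal B$, and $\sigma(h(\boldsymbol z))=\star\ne\sigma(\boldsymbol z)$. This is a contradiction.

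**The risk.** Let $g=\gamma$ be uniform on $\Gamma$, and put $\theta=-\gamma\in O$. Each observed label is the orbit of $\boldsymbol x$, so it adds no information to $\boldsymbol x$. Outside $O$, the law of $\boldsymbol x$ does not depend on $\gamma$. Inside $O$, every sequence has mass $\kappa$ except $\theta$, which has mass zero. The posterior of $\theta$ is therefore uniform on the undrawn elements of $O$.

For a cluster $x$ on dial $i$, we have $g(x)=x-\theta_i$. Apply Lemma A.3 with $\phi(\theta)=\theta_i$. Since $q\ge2$ and $q\ge L/(2m)$,

$$\mu=(|\Gamma|-1)p\ge\tfrac12q^mp\ge\lambda.$$

Lemma A.2 thus applies to $V=g(x)$ with $\Delta=(1-1/q)\lambda/(\lambda+2)$. Averaging over $x$ gives $M_N\ge1-\sqrt{1-\Delta}\ge\Delta/2$. Both claims follow, because $\Delta\ge\min\{1,\lambda\}/6$ and $1-\Delta\le1/q+2/(\lambda+2)$. ∎

### A.3. Proof of Theorem 4.2

Keep each sampled $\boldsymbol z$ with probability $\kappa/P(\boldsymbol z)$, and let $T\subseteq S_N$ be the set of kept sequences. Every round then keeps each particular sequence with probability exactly $\kappa$. Hence:

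- (T1) The law of $T$ is invariant under permutations of $\mathcal Z$.
- (T2) A given sequence is absent from $T$ with probability at most $p$. Two given sequences are both absent with probability at most $p^2$.

Removing constraints only adds solutions, so it suffices to prove both bounds for $T$. We use no other properties of $T$.

**Part (a).** Let $\pi$ be a uniform permutation of $\mathcal Z$, and let $c=(\sigma(\pi(\boldsymbol z)))_{\boldsymbol z\in\mathcal Z^m}$ be its label table. Two permutations have the same table exactly when they lie in the same coset $G\pi$. The entropy of $c$ in bits is therefore $H(c)=\log_2(L!/|G|)$.

Fix a set $T$, and write $c_T$ for the restriction of $c$ to $T$. The permutations whose tables agree on $T$ with that of $\pi$ are the $h\pi$ with $h\in\mathrm{Sol}^*(\pi(T))$. So

$$H(c\mid c_T)=\mathbb E_\pi\log_2\frac{|\mathrm{Sol}^*(\pi(T))|}{|G|}.$$

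Order the sequences arbitrarily. The chain rule, and the fact that conditioning reduces entropy, give

$$H(c_T)\ge\sum_{\boldsymbol z\in T}H(c_{\boldsymbol z}\mid c_{<\boldsymbol z}).$$

By (T2), averaging over $T$ gives $\mathbb E_TH(c_T)\ge(1-p)H(c)$. Using (T1), we obtain

$$\mathbb E_T\log_2\frac{|\mathrm{Sol}^*(T)|}{|G|}=\mathbb E_T\big[H(c)-H(c_T)\big]\le p\,H(c).$$

The set $\mathrm{Sol}^*(T)$ contains $G$ and is a union of cosets $Gh$. The logarithm is thus nonnegative, and it is at least $1$ whenever $\mathrm{Sol}^*(T)\ne G$. This proves (a).

**Part (b).** Let $G=\{\mathrm{id}\}$. For distinct concepts $a,b$, call two sequences *$ab$-equivalent* if they become equal when $a$ and $b$ are identified. An *$ab$-conflict* is a pair of $ab$-equivalent sequences with different labels. At least one exists, since otherwise the transposition of $a$ and $b$ would lie in $G$.

A sequence is *$ab$-critical* if it belongs to every $ab$-conflict. It is *critical* if it is $ab$-critical for some pair.

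**Lemma A.4.** *There are at most $L\log_2L+4L$ critical sequences.*

*Proof.* An $ab$-critical sequence has at least one entry in $\{a,b\}$. We count two types.

*Type I: exactly one entry lies in $\{a,b\}$.* A *context* $w$ is a sequence with one blank position, and $w(a)$ is the sequence obtained by filling the blank with $a$. Define the row of $a$ by $\rho_a(w)=\sigma(w(a))$.

The $L$ rows are distinct. Indeed, if $\rho_a=\rho_b$, then exchanging $a$ and $b$ in single entries never changes a label, and no $ab$-conflict exists.

Let $n(a,w)$ be the number of rows that agree with $\rho_a$ outside $w$. For a uniform concept $A$, the chain rule gives

$$\frac1L\sum_{a,w}\log_2n(a,w)=\sum_wH\big(\rho_A(w)\mid\rho_A(w'),\ w'\ne w\big)\le H(\rho_A)=\log_2L.$$

So at most $L\log_2L$ pairs $(a,w)$ have $n(a,w)\ge2$.

Now let $\boldsymbol z=w(a)$ be $ab$-critical of Type I. Its equivalence class is $\{w(a),w(b)\}$, so this pair is the only $ab$-conflict. The rows $\rho_a$ and $\rho_b$ then differ only at $w$, which gives $n(a,w)\ge2$. There are therefore at most $L\log_2L$ sequences of Type I.

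*Type II: at least two entries lie in $\{a,b\}$.* For each such sequence $\boldsymbol z$, fix one such pair, named so that $b$ occurs in $\boldsymbol z$. Call $b$ its *base* and $a$ its *partner*. We show that at most four sequences have the same base.

The class of $\boldsymbol z$ has at least four members. All members other than $\boldsymbol z$ share one label, and it differs from $\sigma(\boldsymbol z)$. Thus $\boldsymbol z$ is the only $ab$-critical sequence. In particular, distinct sequences with base $b$ have distinct partners.

Let $\boldsymbol z\ne\boldsymbol z'$ have base $b$ and partners $a\ne c$. Take any distinct positions $i,j$ with $z_i\in\{a,b\}$ and $z_j=b$. Write $u(x,y)$ for $\boldsymbol z$ with these two entries replaced by $x$ and $y$. Then

$$\sigma(u(a,b))\ne\sigma(u(b,b)),\qquad\sigma(u(a,c))=\sigma(u(b,c)).$$

Both pairs are $ab$-equivalent. The first contains $\boldsymbol z$ and the second does not, which justifies the two relations. Hence $\{u(x,b),u(x,c)\}$ is a $bc$-conflict for some $x\in\{a,b\}$. Since $\boldsymbol z'$ is $bc$-critical,

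$$\boldsymbol z'\in\{u(a,b),\,u(b,b),\,u(a,c),\,u(b,c)\}.\quad\text{In particular, }z'_i\in\{a,b\}. \tag{2}$$

Now fix $\boldsymbol z$, $i$ and $j$. By (2), every sequence with base $b$ is $u(a,b)$, or $u(b,b)$, or $u(x,c)$ where $x\in\{a,b\}$ and $c$ is that sequence's own partner.

For each $x$, at most one sequence has the last form. To see this, suppose $\boldsymbol z'=u(x,c)$ and $\boldsymbol z''=u(x,e)$ have distinct partners $c$ and $e$. Position $j$ of $\boldsymbol z'$ holds its partner, and some other position holds its base. Applying (2) to $\boldsymbol z'$ and $\boldsymbol z''$ with these two positions gives $z''_j\in\{c,b\}$. This contradicts $z''_j=e$.

Each base therefore has at most four sequences, and there are at most $4L$ sequences of Type II. ∎

Suppose $h\in\mathrm{Sol}(T)$ has $h(a)=h(b)$ with $a\ne b$. Then $h$ takes the same value on $ab$-equivalent sequences, so every $ab$-conflict has a member absent from $T$.

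Fix one $ab$-conflict. For each of its members that is not $ab$-critical, fix a second $ab$-conflict avoiding that member. Then either a critical sequence is absent from $T$, or both members of one of at most four fixed pairs are absent. By (T2), Lemma A.4 and part (a),

$$\Pr[\mathrm{Sol}(T)\ne\{\mathrm{id}\}]\le p\log_2L!+p(L\log_2L+4L)+4\binom L2p^2.$$

If $2Lp\le1$, the last term is at most $Lp$, and (b) follows. Otherwise the bound in (b) exceeds $1$. ∎

### A.4. Proof of Theorem 4.3

Let $k\ge1$ be the largest integer with $2^k+k\le L$. Then $L<3\cdot2^k$ and $\log_2L<3k$, so $k2^k\ge L\log_2L/9$.

Let the concepts be the strings $a\in\{0,1\}^k$, the indices $j\in\{1,\dots,k\}$, and as many padding concepts as are needed. Define $\sigma$ as follows.

- For a string $a$ and an index $j$, let $\sigma(a,j,\dots,j)=a_j$.
- For every concept $c$ that is not a string, give $(c,\dots,c)$ a label used nowhere else.
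- Give all remaining sequences the label $\bot$.

A solution on $\mathcal Z^m$ fixes every index and every padding concept. It must then send each string to a string with the same bits, so it is the identity.

Consider the map that flips bit $j$ of one string $a$ and fixes every other concept. It changes the label of $(a,j,\dots,j)$ and of no other sequence. So if any of these $k2^k$ sequences is unsampled, there is a second solution. By Lemma A.1 with $\mu=k2^kp$, this has probability at least $\mu/(\mu+1)\ge\frac12\min\{1,\mu\}$. ∎

### A.5. Proof of Theorem 4.4

**Part (a).** Let $\sigma(a,\dots,a)=a$, and label all other sequences $\bot$. The only solution is the identity.

Let $g$ be a uniform permutation, and let $U$ count the unsampled constant sequences. The posterior of $g$ is uniform on $U!$ permutations. By Lemma A.1, the success probability is at most

$$\mathbb E\frac1{U!}\le\mathbb E\frac2{U+1}\le\frac4{2+Lp}.$$

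**The task for (b) and (c).** Take integers $t\ge1$ and $q\ge r\ge2$, with $r\mid q$ and $t(mq+r^2)\le L$. Let $\Gamma=(\mathbb Z_q^m)^t$. For $\gamma\in\Gamma$, put

$$\psi_s=\gamma_{s,1}\bmod r,\qquad\Psi_s=\psi_1+\dots+\psi_s,\qquad\Psi_0=0.$$

Split $\mathcal Z$ into the following blocks, on which $\gamma$ acts by translation.

- *Dial* $(s,i)$, for $s\le t$ and $i\le m$, is a copy of $\mathbb Z_q$ translated by $\gamma_{s,i}$.
- *Adder* $s$, for $s\le t$, is a copy of $\mathbb Z_r^2$ translated by $(\Psi_{s-1},\psi_s)$.
- Each *output* is a copy of $\mathbb Z_r$ translated by $\Psi_t$. We use as many outputs as fit.
- The fewer than $r$ remaining concepts are fixed points.

The fraction of concepts that lie in outputs is

$$\omega\ge1-\frac{t(mq+r^2)+r}{L}.$$

Let $O_s\cong\mathbb Z_q^m$ be the orbit of sequences whose $i$-th entry lies on dial $(s,i)$ for every $i$. Give the zero of $O_s$ the special label $\star_s$. Label every other sequence by its $\Gamma$-orbit.

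**Uniqueness.** Let $h\in\mathrm{Sol}(\mathcal Z^m)$. It fixes each starred sequence and maps every sequence into its own orbit. Applied to $(a,b,\dots,b)$, this shows that $h$ agrees with an element of $\Gamma$ on any two concepts. So $h$ translates each block, and on any two blocks it agrees with a single element of $\Gamma$.

The dials are fixed, because their zeros are. Let $h$ translate adder $s$ by $(u_s,v_s)$. Comparing adder $s$ with dial $(s,1)$ gives $v_s=0$. We have $u_1=0$, and comparing consecutive adders gives $u_{s+1}=u_s+v_s$. So all adders are fixed. Comparing each output with adder $t$ shows that the outputs are fixed too. Hence $h=\mathrm{id}$.

**The risk.** We claim that, if $\tau\le L/2$, then

$$M_N\ge\omega\big(1-\sqrt{1-\Delta}\big),\qquad\Delta=\Big(1-\frac1r\Big)\frac{tp_0}{tp_0+1}\cdot\frac{\mu_0}{\mu_0+2}, \tag{3}$$

where $p_0=p/e$ and $\mu_0=(q^m-1)p_0$.

Let $g=\gamma$ be uniform on $\Gamma$, and put $\theta_s=-\gamma_s\in O_s$. The input $\boldsymbol x$ is uniform on $\mathcal Z^m$. Its label is $\star_s$ if $\boldsymbol x=\theta_s$, and its orbit if it equals none of the $\theta_s$.

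The $\theta_s$ are therefore independent given the data. If $\star_s$ has appeared, $\theta_s$ is known. Otherwise $\theta_s$ is uniform on the undrawn elements of $O_s$. Let primes denote an independent draw from this posterior.

By Lemma A.1, some star is unseen with probability at least $tp_0/(tp_0+1)$. On this event, let $s$ be the first unseen index. Convolving with a probability vector does not increase the $\ell_2$ norm, so

$$\Pr[\Psi'_t=\Psi_t\mid\text{data}]\le\Pr[\psi'_s=\psi_s\mid\text{data}]. \tag{4}$$

Next condition on $\gamma$ and on which star, if any, each draw received. This fixes $s$. The $n\le N$ unstarred draws are independent, and each element of $O_s\setminus\{\theta_s\}$ has probability $\beta=1/(L^m-t)$ in each of them. Since $t+1\le L$ and $m\ge2$,

$$\ln\frac1{1-\beta}\le\frac1{L^m-L}\le\Big(1+\frac2L\Big)\kappa.$$

Using $\kappa N\le\tau\le L/2$, we get $(1-\beta)^n\ge e^{-\tau-1}=p_0$. Lemma A.3 now shows that $\psi'_s\ne\psi_s$ with conditional probability at least $(1-1/r)\mu_0/(\mu_0+2)$.

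Averaging over the event that some star is unseen, and using (4), gives $\Pr[\Psi'_t\ne\Psi_t]\ge\Delta$. Every output cluster $x$ has $g(x)=x+\Psi_t$, so Lemma A.2 proves (3).

**Part (b).** Choose $0<\alpha<1/3$ with $(1-2\alpha)(1-\sqrt{3\alpha})\ge1-\eta$. Set

$$r=\lceil1/\alpha\rceil,\qquad q=r\lceil L^{1/(m+1)}\rceil,\qquad t=\Big\lfloor\frac{\alpha L}{mq+r^2}\Big\rfloor.$$

For large $L$, we have $\omega\ge1-2\alpha$. Both $t$ and $q^m-1$ are then at least $c_0L^{m/(m+1)}$, where $c_0>0$ depends only on $m$ and $\alpha$.

Choose $C\ge0$ with $c_0e^{C-1}\ge2/\alpha$. If $\tau\le\frac m{m+1}\ln L-C$, then $\tau\le L/2$, and both $tp_0$ and $\mu_0$ are at least $2/\alpha$. Hence $\Delta\ge1-3\alpha$, and (3) gives $M_N\ge1-\eta$.

**Part (c).** Take $q=r=2$ and $t=\lfloor L/(4m+8)\rfloor\ge L/(8m+16)$. Then $\omega\ge1/2-2/L\ge1/3$. The assumed bound on $\tau$ gives $\tau\le m\le L/4$, and

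$$tp_0\ge\frac{e^6}8\,\epsilon\ge48\epsilon,\qquad\mu_0\ge\frac L{2\epsilon}\cdot\frac{48\epsilon}t\ge24.$$

Since $48\epsilon\le1$, we obtain $\Delta>\frac12\cdot24\epsilon\cdot\frac12=6\epsilon$. By (3), $M_N\ge\omega\Delta/2>\epsilon$. ∎

### A.6. Proofs of Corollaries 4.6 and 4.7

For Corollary 4.6, replace $\mathcal Z^m$ in Appendix A.3 by the disjoint union of the sequence spaces of the tasks. Permutations act within each space, equivalent sequences belong to the same task, and a context records its task. Every step of the proof then applies as written.

For Corollary 4.7, let $D$ be the set of removed sequences. If $D=\mathcal Z^m$, we take $S_N$ to be empty. Thin the sample as in Appendix A.3.

Since $\kappa L^m\le1$, the kept set has the law of $T\setminus D$, where $T$ is the thinned full-support sample and is independent of $D$. This law satisfies (T1). A given sequence is absent with probability $p'=\eta+(1-\eta)p$. Two given sequences are both absent with probability at most

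$$\eta^2+2\eta(1-\eta)p+(1-\eta)^2p^2=p'^2.$$

So (T2) holds with $p'\le\eta+p$ in place of $p$, and the proof of Theorem 4.2(b) gives the claim. ∎
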